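# Counting the Critical Points of Rotation Group Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares estimator for $\mathcal{SO}(d)$ synchronization maximizes a quadratic function on the quotient manifold $\mathcal{SO}(d)^n/\mathcal{SO}(d)$. We ask how many first-order critical points this function has. For generic data, the number of complex critical points is a constant $N(n,d)$. It is the algebraic degree of the optimal value, and it bounds the number of nondegenerate real critical points for all data. It was known for $d=2$ and for $n=2$. We give a closed formula for $d=3$ and all $n\ge2$, whose first values are $4,\,64,\,1504,\,40768$. For every fixed $d$, we prove that $N(n,d)$ has exact order $\gamma_d^{\,n}n^{-d(d-1)/4}$, where $\gamma_d=4,\,40,\,960,\,57216,\dots$ is given by an explicit integral. The proofs express the count as a limit of Hilbert series of invariants and use the positivity of the Hall–Littlewood inner product.

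## 1 Introduction

In rotation group synchronization, one estimates $G^\star=[G_1^\star;\dots;G_n^\star]\in\mathcal{SO}(d)^n$ from a symmetric matrix $C=G^\star G^{\star\top}+\Delta$ of noisy relative rotations. The case $d=3$ is the rotation averaging problem of computer vision and robotics. The least-squares objective is unchanged by a common rotation of all blocks, so the estimator solves

$$\max_{[G]\in\mathcal{SO}(d)^n/\mathcal{SO}(d)}\ f([G]):=\operatorname{tr}(G^\top CG).\tag{Sync}$$

Most of the theory concerns maximizers when the noise is limited. There are guarantees for semidefinite relaxation [ZB18, Lin20] and for second-order critical points of low-rank relaxations [MB23, Lin26]. The quotient manifold appears in [BSAB14]. Zhu, Li and So [ZLS23] use it to study local strong concavity and an error bound in terms of the Riemannian gradient. They observe that non-optimal first-order critical points limit the region in which such a bound can hold, and they compare these points with the fixed points of the generalized power method. This raises the question of how many critical points there are. On the quotient, the number is finite for generic data.

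The number of real critical points depends on $C$, while the number of complex ones is generically a constant $N(n,d)$. This constant is the Euclidean distance degree [DHO+16] of the variety of relative rotations $(G_iG_j^\top)_{i<j}$. Two families of values are known. For $d=2$, the objective is a Laurent polynomial. Kouchnirenko's theorem [Kou76] then gives $N(n,2)=\binom{2n-2}{n-1}$, the Baillieul–Byrnes number from power flow and the Kuramoto model [BB82, CDM17]. For $n=2$, the problem is a Procrustes problem and $N(2,d)=2^{d-1}$ [BD15].

Related degrees have been computed for the rotation group itself [BBB+17] and for optimization on flag varieties [FH25]. Kiritchenko [Kir07] treats generic matrix coefficients on reductive groups. The objective in (Sync) is not such a generic function, because the coefficient of $G_i^\top C_{ij}G_j$ is forced to respect the common rotation. To our knowledge, no value with $n,d\ge3$ was known, nor was the growth rate for any $d\ge3$.

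Our contributions are the following.

- **An exact count in three dimensions** (Theorem 6.1). For all $n\ge2$,
$$N(n,3)=\frac1{8\pi}\int_{\mathbb R}\frac{y^2}{4+y^2}\left(\frac{8(5+y^2)}{(1+y^2)^2}\right)^n dy+\frac12\left(\frac89\right)^n .$$
- **The exact order in every dimension** (Theorem 5.1). Up to factors depending only on $d$, the count equals $\gamma_d^{\,n}n^{-d(d-1)/4}$. Here $\gamma_d$ is the number of critical points of a generic quadratic polynomial on a single copy of the group (Proposition 3.4).
- **A counting formula for all $d$** (Theorem 4.1). For $n>\lfloor d/2\rfloor$, it recovers $N(n,d)$ from the character of one module that does not depend on $n$. Both results above are derived from it.

### 1.1 Notation

Fix $d\ge2$, and put $m=d(d-1)/2$ and $r=\lfloor d/2\rfloor$. Let $\Gamma=\mathcal{SO}(d,\mathbb C)$, let $\mathfrak g$ be its Lie algebra of skew-symmetric matrices, and let $M=\mathbb C^{d\times d}$. The space of complex symmetric $nd\times nd$ matrices is $\mathcal S$. We identify $M^n$ with $\mathbb C^{nd\times d}$ and use the bilinear form $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The group $\Gamma$ acts on $M$ from the right and on $\mathfrak g$ by conjugation. "Generic" means outside a proper algebraic subset. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Compact groups carry their Haar probability measures.

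### 1.2 Organization

Section 2 collects facts on graded modules and characters. Section 3 studies the critical equations and their solutions at infinity. Section 4 proves the counting formula, which is applied to general $d$ in Section 5 and to $d=3$ in Section 6. Three auxiliary proofs are in the appendix.

## 2 Preliminaries

### 2.1 Basic Facts on Graded Modules

Let $A$ be a polynomial ring whose variables span a representation of $\Gamma$ and carry *weights*, which are Laurent monomials in formal parameters. Modules are finitely generated, graded and $\Gamma$-equivariant. We write $\operatorname{ch}$ for the graded character, a function of $k\in\mathcal{SO}(d)$. The *K-polynomial*

$$K_A(E)=\sum_j(-1)^j\operatorname{ch}\operatorname{Tor}^A_j(E,\mathbb C)$$

is additive on exact sequences. If the variables form a matrix in $M$ of weight $q$, then $K_A(\mathbb C)=\det(1-qk)^d$. The Koszul complex gives the following rules, where $A=A'[x]$ for a set of variables $x$.

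- **(K1)** $K_A(E)=\sum_j(-1)^jK_{A'}\big(\operatorname{Tor}_j^{\mathbb C[x]}(E,\mathbb C)\big)$.
- **(K2)** If $x$ annihilates $E$, then $K_A(E)=K_{A'}(E)\,K_{\mathbb C[x]}(\mathbb C)$.
- **(K3)** If all weights are nonconstant with nonnegative exponents, then $\operatorname{ch}E=K_A(E)/K_A(\mathbb C)$. In this case the Hilbert series of $E^\Gamma$ is $\int_{\mathcal{SO}(d)}\operatorname{ch}E$.

For an irreducible cone $V$ with positively graded coordinate ring, let

$$e(V)=\lim_{q\to1}(1-q)^{\dim V}\operatorname{Hilb}\mathbb C[V]>0.$$

Bézout's inequality states that if $V$ is cut by a homogeneous equation of degree $a$, the values of $e$ on the resulting components sum to at most $a\,e(V)$.

### 2.2 Characters of the Rotation Group

Let $T$ be the maximal torus of $\mathcal{SO}(d)$. Its elements $k(\theta)$, for $\theta\in[-\pi,\pi]^r$, have eigenvalues $e^{\pm i\theta_j}$, together with $1$ if $d$ is odd. Let $W$ be the Weyl group. There are $(m-r)/2$ positive roots $\alpha$. Put

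$$b_t=\prod_{\alpha>0}\frac{1-te^{-i\alpha(\theta)}}{1-e^{-i\alpha(\theta)}}.$$

For a finite linear combination $h$ of characters and $0\le t<1$, define

$$\langle h\rangle_t:=(1-t)^r\int_{\mathcal{SO}(d)}\frac{h(k)\,dk}{\det(1-t\operatorname{Ad}k)}=\frac1{|W|}\int_Th\,|b_t|^{-2}.\tag{2.1}$$

The equality is Weyl's integration formula.

For a dominant $\lambda\in\mathbb Z^r$, let $W_\lambda(t)=\sum_{w\lambda=\lambda}t^{\ell(w)}$, where $\ell$ is the length function. The Hall–Littlewood polynomial is

$$P_\lambda=W_\lambda(t)^{-1}\sum_{w\in W}w\big(b_t\,e^{i\lambda(\theta)}\big).$$

We use two theorems of Macdonald; see [NR04]. First, the $P_\lambda$ are related to the irreducible characters by a unitriangular matrix over $\mathbb Z[t]$. Second, $\langle P_\lambda\overline{P_\mu}\rangle_t=\delta_{\lambda\mu}/W_\lambda(t)$.

It follows that $\langle h\rangle_t$ is rational in $t$, and **we use this rational function to define it for $t>1$**. It then differs in general from the integral in (2.1), but it still controls that integral.

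**Lemma 2.1.** *For $t>1$, the form $(h,h')\mapsto\langle h\overline{h'}\rangle_t$ is positive definite, and*

$$\langle|h|^2\rangle_t\ \ge\ |W|^{-2}\int_T|h|^2|b_t|^{-2}.$$

*Proof.* Write $h=\sum h_\lambda P_\lambda$. Orthogonality is an identity of rational functions, so $\langle|h|^2\rangle_t=\sum|h_\lambda|^2/W_\lambda(t)$. Put $\phi=\sum h_\lambda e^{i\lambda(\theta)}/W_\lambda(t)$, so that $h=\sum_ww(b_t\phi)$. Since $|wb_t|=|b_t|$ on $T$, the triangle inequality gives $\|h/b_t\|_{L^2}\le|W|\,\|\phi\|_{L^2}$. Finally, $\|\phi\|_{L^2}^2=\sum|h_\lambda|^2/W_\lambda(t)^2$ and $W_\lambda(t)\ge1$. ∎

## 3 Conormal Geometry of Rotation Group Synchronization

### 3.1 Critical Points on the Quotient

Let $\mathcal Q=\Gamma^n/\Gamma$. Normalizing $G_n=I$ identifies it with $\Gamma^{n-1}$. The *conormal variety* of $\Gamma$ is

$$\Lambda=\{(G,U)\in\Gamma\times M: G^\top U\text{ is symmetric}\}.$$

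It is smooth and irreducible of dimension $d^2$. A point $[G]\in\mathcal Q$ is critical for $f$ exactly when

$$(G_i,(CG)_i)\in\Lambda\qquad\text{for all }i.\tag{3.1}$$

The matrix $\sum_iG_i^\top(CG)_i=G^\top CG$ is symmetric, so any $n-1$ of these conditions imply the remaining one.

**Lemma 3.1.** *For $n\ge2$, there is an integer $N(n,d)\ge1$ such that a generic $C\in\mathcal S$ has exactly $N(n,d)$ critical points on $\mathcal Q$, all nondegenerate. Every $C$ has at most $N(n,d)$ nondegenerate critical points. Moreover, $N(n,d)\le N(n+1,d)$.*

*Proof.* For fixed $G$, the blocks $C_{in}$ can be chosen to give any gradient at the indices $i<n$. The pairs $([G],C)$ satisfying (3.1) therefore form a vector bundle $\mathcal I$ over $\mathcal Q$, of total dimension $\dim\mathcal S$. Its projection to $\mathcal S$ is dominant, since (Sync) has a maximizer for every real $C$.

Let $N(n,d)$ be the degree of this projection. The projection is a local isomorphism exactly at the nondegenerate critical points, which proves the first two claims.

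For the last claim, join a new index to index $n$ only, by a generic block. In the normalization $G_n=I$, this adds a function of $G_{n+1}$ alone. That function has a nondegenerate critical point because $N(2,d)\ge1$. ∎

**Remark 3.1.** On the irreducible variety $\mathcal I$, the critical value $v$ satisfies $dv=\langle GG^\top,dC\rangle$. Since $GG^\top$ determines $[G]$, the function $v$ generates $\mathbb C(\mathcal I)$ over $\mathbb C(\mathcal S)$. Thus the optimal value of (Sync) is an algebraic function of the data of degree exactly $N(n,d)$. Missing measurements correspond to $C_{ij}=0$, so the upper bound in Lemma 3.1 holds on every measurement graph.

### 3.2 Solutions at Infinity

Let $\widehat\Lambda\subset M\times M\times\mathbb C$ be the closure of $\{(sG,sU,s):(G,U)\in\Lambda,\ s\in\mathbb C\}$. It is stable under $\Gamma$, under scaling of $U$, and under scaling of $(G,s)$. Its open part where $s\neq0$ is

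$$\widehat\Lambda^\circ=\{(G,U,s):s\ne0,\ G\in s\Gamma,\ G^\top U\text{ is symmetric}\}.$$

Let $\Lambda_0\subset M\times M$ be its fiber at $s=0$.

Call a variety $V\subset M\times M$ *isotropic* if the form $\vartheta=\langle U,dG\rangle$ vanishes on the smooth locus of every irreducible subvariety of $V$. The variety $\Lambda$ is isotropic. The next lemma is the classical principle of Lagrangian specialization (cf. [LT88]). Appendix A contains a proof.

**Lemma 3.2.** *Let $V$ be isotropic. Let $(\varphi_\tau)_{\tau\in\mathbb C^*}$ be an algebraic one-parameter group of linear maps that multiply $\vartheta$ by scalars. Then $\lim_{\tau\to0}\varphi_\tau(V)$ is isotropic. In particular, $\Lambda_0$ is isotropic.*

Equations (3.1) can have solutions at infinity even for generic data. The next lemma restricts their invariants.

**Lemma 3.3.** *For generic $C$, the following hold.*

*(i) If $(G_i,(CG)_i)\in\Lambda_0$ for all $i$, then $GG^\top=0$.*

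*(ii) The matrices $GG^\top$ such that $(G_i,(CG)_i)\in\Lambda_0$ for all $i<n$ form a set of dimension at most $2d^2$.*

*Proof.* Put $Y=GG^\top$. In each case it suffices to consider an irreducible component of the variety of pairs $(G,C)$ that dominates $\mathcal S$. We work at a general point of this component, where $dC$ is surjective.

(i) Isotropy gives $\langle C,dY\rangle=2\langle CG,dG\rangle=0$. The component is stable under scaling of $G$. Evaluating the form in that direction gives $\langle C,Y\rangle=0$. Differentiating this identity gives $\langle Y,dC\rangle=0$, so $Y=0$.

(ii) Put $U_n=(CG)_n$. Isotropy now gives $\langle C,dY\rangle=2\langle U_n,dG_n\rangle$, and hence

$$\langle dC\wedge dY\rangle=2\langle dU_n\wedge dG_n\rangle .$$

Contract with a tangent vector $v$ that is killed by $dC$, $dG_n$ and $dU_n$. The result is $\langle dC,dY(v)\rangle=0$, so $dY(v)=0$. Thus $dY$ has rank at most $2d^2$ on the tangent space $\ker dC$ of the fiber. ∎

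Define $\gamma_d:=\deg\Lambda$. The following evaluation is derived from Kiritchenko's theorem in Appendix B.

**Proposition 3.4 (The Growth Constant).** *A generic quadratic polynomial has $\gamma_d$ critical points on $\Gamma$. Let $\mathcal D\subset\mathbb R^r$ be the dominant chamber, let $\rho$ be the half-sum of the positive roots, and let $\varpi(x)=\prod_{\alpha>0}\alpha(x)/\alpha(\rho)$. Then*

$$\gamma_d=\int_{\mathcal D}e^{-\|x\|_1/2}\Big(\prod_{\alpha>0}(1-\partial_\alpha)\,\varpi(x)\Big)^2dx,$$

*where $\partial_\alpha$ is the derivative along $\alpha$. In particular, $\gamma_2=4$, $\gamma_3=40$, $\gamma_4=960$ and $\gamma_5=57216$.*

## 4 Counting via Hilbert Series

A *model* is a module $\mathcal M$ over the coordinate ring $\mathbb C[G,U,s]$ of $M\times M\times\mathbb C$ with the following properties:

- it is graded, with weight $q$ on $(G,s)$ and weight $u$ on $U$;
- it is supported on $\widehat\Lambda$ and has length one at the generic point;
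- it is annihilated by the entries of $G^\top U-U^\top G$.

The basic example is $\mathbb C[\widehat\Lambda]$. Let $K(k;q,u)$ be the K-polynomial of a model, and define

$$F(k;q,t)=\frac{K(k;q,1/(qt))}{\det(1-qk)^d},\qquad Z(q_1,\dots,q_n;t)=\Big\langle\prod_{i=1}^nF(\cdot\,;q_i,t)\Big\rangle_t .$$

Here $F$ is expanded as a Laurent series in $q$, and $\langle\cdot\rangle_t$ is applied to each coefficient. At $t=q^{-2}$ we have $u=q$, and we abbreviate

$$F(k;q):=F(k;q,q^{-2})=(1-q)\det(1-qk)^d\,\operatorname{ch}\mathcal M\big|_{u=q}.\tag{4.1}$$

**Theorem 4.1 (Counting Formula).** *For every model, the following hold.*

*(i) $Z$ is the expansion of a Laurent polynomial divided by a product of factors $1-q_i$, $1-q_iq_j$ and $1-t^{2l}$.*

*(ii) If $n>r$, then*

$$N(n,d)=\lim_{q\to1}\ (q^{-2}-1)^{-r}\,Z(q,\dots,q;q^{-2}).$$

*Proof.* The redundancy in (3.1) obstructs the usual Koszul argument. We absorb it with an extra variable $\xi\in\mathfrak g$ and a two-periodic complex, in the manner of matrix factorizations [Eis80].

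**Step 1: The complex.** Let $R=\mathbb C[G,s,\xi,C]$, where $G\in M^n$, $s\in\mathbb C^n$, $\xi\in\mathfrak g$ and $C\in\mathcal S$. Let $R'=R[U]$ with $U\in M^n$. Assign the weights

$$G_i,\,s_i:\ q_i,\qquad U_i:\ (q_it)^{-1},\qquad C_{ij}:\ (q_iq_jt)^{-1},\qquad\xi:\ t .$$

Take exterior variables $\eta_a$, indexed by the entries of $U$ and with the same weights and $\Gamma$-action. On the $R'$-module $\mathcal M^{\otimes n}\otimes\mathbb C[\xi,C]\otimes\bigwedge[\eta]$, define

$$D=\sum_a(U-CG)_a\,\frac{\partial}{\partial\eta_a}+\sum_a(G\xi)_a\,\eta_a .$$

This operator is odd, equivariant and weight-preserving. Its square is $\langle U-CG,G\xi\rangle$, which acts as zero because $G^\top U$ and $G^\top CG$ act as symmetric matrices.

Let $H^0$ and $H^1$ be the even and odd homology. The anticommutators of $D$ with $\eta_a$ and with $\partial/\partial\eta_a$ are $(U-CG)_a$ and $(G\xi)_a$. Hence $U-CG$ and $G\xi$ annihilate the homology. In particular, the homology is finitely generated over $R$.

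Write $u_i=(q_it)^{-1}$. Additivity gives

$$K_{R'}(H^0)-K_{R'}(H^1)=\prod_iK(k;q_i,u_i)\det(1-u_ik)^d .$$

Apply (K2) to the variables $U-CG$ and cancel the determinants. This yields

$$K_R(H^0)-K_R(H^1)=\prod_iK(k;q_i,u_i).\tag{4.2}$$

**Step 2: Invariants.** By the first fundamental theorem for the orthogonal group, the $\mathcal O(d)$-invariants of $R$ are generated by $s$, $C$, the entries of $G\xi^lG^\top$, and the traces $\operatorname{tr}\xi^l$. Modulo $G\xi$, it suffices to keep $s$, $C$ and

$$Y=GG^\top,\qquad p_l=\operatorname{tr}\xi^{2l}\quad(1\le l\le r).$$

The $\Gamma$-invariants are finite over the $\mathcal O(d)$-invariants. Let $\mathcal P=\mathbb C[s,Y,p]$ be the polynomial ring on these symbols. Then $E^j:=(H^j)^\Gamma$ is finitely generated over $\mathcal P[C]$.

Compute the alternating Hilbert series of $\operatorname{Tor}^{\mathbb C[C]}(E^j,\mathbb C)$ by (K1) and (K3), once over $\mathbb C[G,s,\xi]$ and once over $\mathcal P$. By (4.2) and (2.1),

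$$\frac{Z(q_1,\dots,q_n;t)}{(1-t)^r\prod_i(1-q_i)}=\frac{K_{\mathcal P[C]}(E^0)-K_{\mathcal P[C]}(E^1)}{K_{\mathcal P}(\mathbb C)} .\tag{4.3}$$

The variables of $\mathcal P$ have weights $q_i$, $q_iq_j$ and $t^{2l}$. This proves (i).

**Step 3: Generic data.** Set $q_i=q$ and $t=q^{-2}$, so that $C$ has degree zero. Each graded piece of $\operatorname{Tor}^{\mathcal P}(E^j,\mathbb C)$ is then a finitely generated $\mathbb C[C]$-module. The rank of such a module is the alternating sum of the dimensions of its Tor groups at $C=0$, as a finite free resolution shows.

Let $\mathbb K=\mathbb C(C)$ and $\mathcal P_{\mathbb K}=\mathbb K[s,Y,p]$. By (K1), the right side of (4.3) becomes

$$\Psi(E^0\otimes\mathbb K)-\Psi(E^1\otimes\mathbb K),\qquad\text{where }\ \Psi(E)=K_{\mathcal P_{\mathbb K}}(E)/K_{\mathcal P_{\mathbb K}}(\mathbb K).$$

Closed $\Gamma$-stable sets have closed images in the quotient. Hence the support of $E^j$ lies in the image of the support of $H^j$. On the latter we have $G\xi=0$ and $(G_i,(CG)_i,s_i)\in\widehat\Lambda$ for all $i$. There are two possibilities over $\mathbb K$:

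- If some $s_i\neq0$, then $G_i$ is invertible, so $\xi=0$ and $p=0$.
- If $s=0$, then $Y=0$ by Lemma 3.3(i).

Filter $E^j\otimes\mathbb K$ by shifts of modules $\mathcal P_{\mathbb K}/\mathfrak p$, with $\mathfrak p$ a homogeneous prime. By the dichotomy, each $\mathfrak p$ contains all of $p$, or all of $s$ and $Y$.

In the first case, $\Psi$ is an ordinary Hilbert series. The module is finite over $\mathbb K[s]$, because its support meets $\{s=0\}$ only at the origin. So $(1-q)^n\Psi$ tends to its rank over $\mathbb K[s]$.

In the second case, (K2) shows that $\Psi$ has a pole of order at most $r<n$ at $q=1$. So $(1-q)^n\Psi$ tends to $0$, which is again the rank.

Let $\mathbb L$ be the algebraic closure of $\mathbb C(C,s)$. We have shown that

$$\lim_{q\to1}\frac{Z(q,\dots,q;q^{-2})}{(1-q^{-2})^r}=\dim_{\mathbb L}(E^0\otimes_{\mathbb C[C,s]}\mathbb L)-\dim_{\mathbb L}(E^1\otimes_{\mathbb C[C,s]}\mathbb L).\tag{4.4}$$

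**Step 4: The generic fiber.** On $(\widehat\Lambda^\circ)^n$, the spaces

$$\mathcal E_G=\{V\in M^n:G^\top V\text{ is symmetric}\}$$

form a vector bundle of rank $nd^2-m$, and $U-CG$ is a section of it. Whenever $G$ has rank $d$,

$$C\mapsto CG\quad\text{maps }\mathcal S\text{ onto }\mathcal E_G.\tag{4.5}$$

To see this, reduce to $G=[I;0]$ by a congruence of $C$. It follows that the zero set of the section in $(\widehat\Lambda^\circ)^n\times\mathcal S$ is cut out transversally and is an affine bundle over $(\widehat\Lambda^\circ)^n$. By generic smoothness, the section remains transverse for generic $(C,s)$.

For such $(C,s)$, writing $G_i=s_iG_i'$ identifies the zeros with the solutions of (3.1) for the generic data $(s_is_jC_{ij})$. So they form $N(n,d)$ free $\Gamma$-orbits. The quotient of the total zero set by $\Gamma$ is irreducible and has the same dimension as the space of pairs $(C,s)$. Hence, for generic $(C,s)$, these orbits lie in the dense $\Gamma$-stable open set on which $\mathcal M^{\otimes n}$ is a line bundle.

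Over $\mathbb L$, the matrix $G^\top G=(\sum s_i^2)I$ is invertible, so $M^n=\mathcal E_G\oplus G\mathfrak g$ is an orthogonal decomposition. Near the zeros, our complex is therefore the tensor product of three factors: a line bundle, the Koszul complex of the transverse section, and the dual Koszul complex of the $m$ coordinates of $\xi$.

Its homology is an equivariant line bundle on the $N(n,d)$ orbits, placed in parity $m$. Each free orbit contributes a one-dimensional space of invariants. Thus (4.4) equals $(-1)^mN(n,d)$. Since $m\equiv r\pmod2$, this proves (ii). ∎

## 5 Growth of the Number of Critical Points

The main result of this section is the following.

**Theorem 5.1 (Exact Order).** *For each $d\ge2$ and all $n\ge2$,*

$$N(n,d)\asymp\gamma_d^{\,n}\,n^{-d(d-1)/4}.$$

Throughout the section, the model is $\mathbb C[\widehat\Lambda]$ and $q=e^{-\varepsilon}$. Simultaneous conjugation of $G$ and $U$ by $\mathcal O(d)$ preserves $\Lambda$. Hence the coefficients of $F$ are invariant under signed permutations of $\theta$, and in particular they are real on $T$. The next lemma is proved in Appendix C.

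**Lemma 5.2.** *The function $F(k;q)$ is bounded on $T\times(0,1)$. For every $y\in\mathbb R^r$, the limit*

$$\Phi(y)=\lim_{\varepsilon\downarrow0}F(k(\varepsilon y);e^{-\varepsilon})$$

*exists, and $0\le\gamma_d-\Phi(y)\lesssim\|y\|^2$. If $\Phi$ is not constant, then*

$$|\Phi(y)|\le\gamma_d-2+2\,(1+\|y\|_\infty^2)^{-1/2}.\tag{5.1}$$

**Proposition 5.3 (Lower Bound).** *For even $n>r$,*

$$N(n,d)\ge\frac1{|W|^2(4\pi)^r}\int_{\mathbb R^r}\Phi(y)^n\prod_{\alpha>0}\frac{\alpha(y)^2}{4+\alpha(y)^2}\,dy .$$

*Proof.* Fix $t>1$ and expand $F(\cdot\,;q,t)^{n/2}=\sum_jq^jh_j$. In $Z$, set half of the $q_i$ equal to $q$ and the others equal to $q'$. The coefficient of $(qq')^j$ is then $\langle h_j^2\rangle_t$.

By Theorem 4.1(i), a monomial multiple of this series is holomorphic in the open unit bidisc. Cauchy's estimates show that $\langle h_j^2\rangle_t$ grows subexponentially. So for $0<q<1$, the series $\sum q^jh_j$ converges absolutely in the norm of Lemma 2.1. It also converges uniformly on $T$. Applying Lemma 2.1 to its partial sums and passing to the limit gives

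$$Z(q,\dots,q;t)\ge|W|^{-2}\int_TF(k;q,t)^n\,|b_t|^{-2}.$$

Now take $t=q^{-2}$, substitute $\theta=\varepsilon y$, and divide by $(t-1)^r\sim(2\varepsilon)^r$. The weight $|b_t|^{-2}$ tends to $\prod_{\alpha>0}\alpha(y)^2/(4+\alpha(y)^2)$. The integrand is nonnegative, so Fatou's lemma and Theorem 4.1(ii) give the claim. ∎

Fixing $G_n=I$ and applying Bézout's theorem to $\Lambda^{n-1}$ gives $N(n,d)\le\gamma_d^{\,n-1}$. To gain the polynomial factor, we release the last block from its constraints and apply Bézout's inequality in the quotient.

**Proposition 5.4 (Upper Bound).** *If $\nu:=n-1>2d^2$, then*

$$N(n,d)\lesssim\int_{\mathbb R^r}|\Phi(y)|^{\nu}\,\frac{\prod_{\alpha>0}\alpha(y)^2}{\prod_{j}(1+y_j^2)^d}\,dy .$$

*Proof.* Fix a generic $C$. Let $A$ be the coordinate ring of $\widehat\Lambda^\nu\times M$, where the last factor has coordinate $G_n$ and all variables have degree one. Consider the $\nu d^2$ linear forms given by the entries of $U_i-(CG)_i$ for $i\le\nu$. Let $\mathcal Z$ be their zero set and let $H_j$ be their Koszul homology. By (4.1),

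$$\sum_j(-1)^j\operatorname{Hilb}H_j^\Gamma=\frac{I(q)}{(1-q)^\nu},\qquad I(q):=\int_{\mathcal{SO}(d)}\frac{F(k;q)^\nu}{\det(1-qk)^d}\,dk .\tag{5.2}$$

*Dimensions.* We claim that every component of $\mathcal Z$ meeting $\{s\ne0\}$ has the expected dimension $\nu+d^2$. Krull's theorem gives the lower bound.

For the upper bound, let $C$ vary and put $U_n=(CG)_n$, so that $G_n^\top U_n$ is symmetric. Pairs $(G_n,U_n)$ with this property and with $G_n$ of corank $c$ form a set of dimension

$$(d^2-c^2)+\Big(d^2-m+\binom c2\Big)\le2d^2-m .$$

If $s\neq0$, then $G$ has rank $d$. By (4.5), the equation $CG=U$ then imposes $nd^2-m$ independent conditions on $C$. The total family therefore has dimension at most

$$\nu(d^2+1)+(2d^2-m)+\dim\mathcal S-(nd^2-m)=\dim\mathcal S+\nu+d^2,$$

which proves the claim.

Let $V_1,V_2,\dots$ be the images of these components in $\operatorname{Spec}A^\Gamma$. They have dimension $\delta=\nu+d^2-m$. The ring $\mathbb C[G]^\Gamma$ is finite over $\mathbb C[GG^\top]$. So by Lemma 3.3(ii), the image of $\mathcal Z\cap\{s=0\}$ has dimension at most $2d^2<\delta$.

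*Multiplicities.* Over $\{s_i\neq0\}$, the quotient map is a trivial $\Gamma$-bundle, with section $G_i=s_iI$. Hence the length of $H_j^\Gamma$ along $V_l$ equals the length of $H_j$ along the corresponding component of $\mathcal Z$.

Our linear forms are a system of parameters along that component. By Serre's theorem [BH98, §4.7], the alternating sum of the lengths is their multiplicity, which is a positive integer. Comparing poles of order $\delta$ in (5.2) gives

$$\sum_le(V_l)\le\lim_{q\to1}(1-q)^{d^2-m}I(q).\tag{5.3}$$

*Recovering the critical points.* Cut $\bigcup_l V_l$ by the invariant equations $s_1=\dots=s_\nu$ and $G_nG_n^\top=s_1^2I$. At most $d^2$ of these are quadratic, and the rest are linear.

The subset on which $s_1\ne0$ and $\det G_n=s_1^d$ is open in the intersection. By the redundancy in (3.1), it consists of one punctured line for each critical point. The closures of these lines are thus components of the intersection. Each has coordinate ring $\mathbb C[s_1]$, and so $e=1$. Bézout's inequality gives

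$$N(n,d)\le2^{d^2}\sum_le(V_l).\tag{5.4}$$

*The limit.* Apply Weyl's integration formula to $I(q)$ and put $\theta=\varepsilon y$. For $\varepsilon\le1$,

$$\prod_{\alpha>0}|1-e^{i\alpha(\theta)}|^2\le\varepsilon^{m-r}\prod_{\alpha>0}\alpha(y)^2,\qquad\det(1-qk)\gtrsim\varepsilon^d\prod_j(1+y_j^2).$$

The powers of $\varepsilon$ in (5.3) cancel. The weight in the statement is integrable, since its numerator has degree $2(d-2)$ in each $y_j$. As $F$ is bounded, dominated convergence together with (5.3) and (5.4) proves the proposition. ∎

*Proof of Theorem 5.1.* The polynomial $\prod_{\alpha>0}\alpha(y)^2$ is homogeneous of degree $m-r$. For large $n$, Lemma 5.2 gives $\Phi^n\gtrsim\gamma_d^{\,n}$ on the ball $\|y\|\le n^{-1/2}$. Proposition 5.3 therefore gives $N(n,d)\gtrsim\gamma_d^{\,n}n^{-m/2}$ for large even $n$. The monotonicity in Lemma 3.1 extends this to odd $n$.

The function $\Phi$ is not constant, since otherwise the integral in Proposition 5.3 would diverge. By (5.1), there is $\kappa>0$ such that $|\Phi(y)|\le\gamma_d\exp(-\kappa\min\{\|y\|^2,1\})$. Proposition 5.4 now gives $N(n,d)\lesssim\gamma_d^{\,n}n^{-m/2}$ for large $n$. The finitely many remaining values of $n$ are absorbed in the constants. ∎

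## 6 The Exact Count in Three Dimensions

For $d=3$, the double cover of $\Gamma$ provides a model whose character can be written down.

**Theorem 6.1 (Degree of Rotation Averaging).** *For every $n\ge2$,*

$$N(n,3)=\frac1{8\pi}\int_{\mathbb R}\frac{y^2}{4+y^2}\left(\frac{8(5+y^2)}{(1+y^2)^2}\right)^ndy+\frac12\left(\frac89\right)^n.\tag{6.1}$$

*Consequently, $N(n,3)\sim\dfrac{5\sqrt5}{1728\sqrt\pi}\,40^n\,n^{-3/2}$ as $n\to\infty$.*

*Proof.* **Step 1: A model.** For $g\in\mathbb C^{2\times2}$, let $G(g)$ be the matrix of the map $X\mapsto gX\operatorname{adj}(g)$ in an orthonormal basis of the traceless matrices. Let $s(g)=\det g$. On $SL_2$, the map $g\mapsto G(g)$ is the double cover of $\Gamma$.

The entries of $G$, together with $s$, form a basis of the quadratic forms in $g$. Hence the general quadratic form is

$$S(g)=\langle U,G(g)\rangle+v\,s(g),\qquad U\in M,\ v\in\mathbb C.$$

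Regard $S$ as a symmetric $4\times4$ matrix and $g$ as a vector in $\mathbb C^4$. Put

$$\mathcal B=\mathbb C[g,U,v]/(Sg,\ \det S),$$

and let $\mathcal M$ be the part of $\mathcal B$ that is even in $g$. The polynomial $\det S$ has degree four in $v$ with constant leading coefficient. So $\mathcal M$ is finite over $\mathbb C[G,U,s]$.

The variety of $\mathcal B$ is the closure of its part with $g\ne0$, which is a vector bundle over $\mathbb C^4\setminus\{0\}$. It is therefore irreducible.

The derivatives of $S(g)$ along the directions $gX$ lie in the ideal $(Sg)$, and they generate it when $s\neq0$. For traceless $X$, they say that $G^\top U$ is symmetric. For $X=I$, they say that $S(g)=0$, which determines $v$ when $s\ne0$. Also $(\det S)g\in(Sg)$. It follows that $\mathcal M[s^{-1}]=\mathbb C[\widehat\Lambda^\circ]$ and that $\mathcal M$ is a model.

**Step 2: Its character.** The four entries of $Sg$ define a set of codimension four, so they form a regular sequence. Modulo $(Sg)$, the ideal generated by $\det S$ is annihilated by $g$. It is a free $\mathbb C[U,v]$-module of rank one, as one sees by setting $g=0$.

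Put $u=q$, $z=e^{i\theta}$ and $\zeta=z^{1/2}$. The coordinates of $g$ have weights $q^{1/2}\zeta^{\pm1}$, each occurring twice. The entries of $Sg$ have weights $q^{3/2}\zeta^{\pm1}$, each occurring twice. Therefore

$$(1-q)\det(1-qk)^3\operatorname{ch}\mathcal B=\left(\frac{(1-q^{3/2}\zeta)(1-q^{3/2}\zeta^{-1})}{(1-q^{1/2}\zeta)(1-q^{1/2}\zeta^{-1})}\right)^2-q^4 .$$

Simplify the fraction and take the even part. Writing $z$ in place of $k$, we get

$$F(z;q)=\frac12\sum_\pm\left(q+\frac{(1-q)(1-q^2)}{(1\mp q^{1/2}\zeta)(1\mp q^{1/2}\zeta^{-1})}\right)^2-q^4 .$$

Let $q=e^{-\varepsilon}$ with $\varepsilon\downarrow0$. Then

$$F(e^{i\varepsilon y};q)\to\frac12\Big(1+\frac8{1+y^2}\Big)^2-\frac12=\frac{8(5+y^2)}{(1+y^2)^2},\qquad F(q^{-2};q)\to\frac89.\tag{6.2}$$

For $\varepsilon\le1$ and $|\varepsilon y|\le\pi$, we also have

$$|F(e^{i\varepsilon y};q)|\lesssim\varepsilon+(1+y^2)^{-1}\lesssim(1+|y|)^{-1}.\tag{6.3}$$

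**Step 3: Continuation in $t$.** For distinct $q,t\in(0,1)$, formula (2.1) reads

$$Z(q,\dots,q;t)=\frac1{2\pi i}\oint_{|z|=1}\Omega,\qquad\Omega=F(z;q,t)^n\,\frac{(1-z)(1-z^{-1})}{2(1-tz)(1-tz^{-1})}\,\frac{dz}z .$$

The finite poles of $\Omega$ lie among $0$, $q^{\pm1}$ and $t^{\pm1}$. So $Z$ is the sum of the residues at $0$, $q$ and $t$. This is an identity of rational functions of $(q,t)$. It remains valid at $t=q^{-2}$, where the five points are distinct.

At $t=q^{-2}$, the pole $t$ lies outside the unit circle and $t^{-1}$ lies inside. The substitution $z\mapsto z^{-1}$ changes the sign of $\Omega$, so $\operatorname{Res}_{1/t}\Omega=-\operatorname{Res}_t\Omega$. Hence $Z$ equals the contour integral plus $2\operatorname{Res}_t\Omega$. Evaluating this residue gives

$$\frac{Z(q,\dots,q;t)}{t-1}=\frac1{4\pi(t-1)}\int_{-\pi}^\pi F(e^{i\theta};q)^n\,\frac{|1-e^{i\theta}|^2}{|1-te^{i\theta}|^2}\,d\theta+\frac{F(t;q)^n}{t(t+1)} .$$

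Substitute $\theta=\varepsilon y$. The fraction in the integrand is at most $1$, so (6.3) justifies dominated convergence for $n\ge2$. Now (6.2), the relation $t-1\sim2\varepsilon$, and Theorem 4.1(ii) give (6.1).

Finally, $8(5+y^2)/(1+y^2)^2$ decreases in $|y|$ and equals $40\exp(-\tfrac95y^2+O(y^4))$ near $0$. Laplace's method gives the asymptotic formula. ∎

**Remark 6.1.** Partial fractions in $x=1+y^2$ turn (6.1) into a finite sum:

$$N(n,3)=\frac14\Big(\frac89\Big)^n+8^{n-1}\sum_{j=0}^{2n-1}4^{-j}\binom{2j}j\,[x^{2n-1-j}]\,\frac{(x-1)(x+4)^n}{x+3},$$

where $[x^l]$ extracts the Taylor coefficient at $0$. The first values are as follows.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $N(n,2)$ | 2 | 6 | 20 | 70 |
| $N(n,3)$ | 4 | 64 | 1504 | 40768 |

The value $N(2,3)=4$ agrees with [BD15]. The base $40$ agrees with the independent evaluation of $\gamma_3$ in Proposition 3.4.

## 7 Conclusion

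We have counted the complex critical points of least-squares rotation synchronization exactly for $d=3$, and up to constant factors for every fixed $d$. Each additional rotation multiplies the count by about $\gamma_d$, and the common rotation symmetry contributes the factor $n^{-\dim\Gamma/2}$. We have not determined the leading constant for $d\ge4$. We also leave open how many critical points can be real. For generic real data, the Morse inequalities over $\mathbb Z/2$ force at least $2^{(d-1)(n-1)}$ real ones, and $N(n,d)$ is an upper bound.

## Appendix

### A. Proof of Lemma 3.2

The limit is the fiber at $\tau=0$ of the closure $\mathcal V$ of $\{(\varphi_\tau(v),\tau):v\in V,\ \tau\ne0\}$. Let $X$ be an irreducible subvariety of this fiber, and let $\mathcal V'$ be a component of $\mathcal V$ containing $X$. The fibers with $\tau\neq0$ are isotropic, so $\vartheta\wedge d\tau=0$ on the smooth locus of $\mathcal V'$.

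Blow up $\mathcal V'$ along $X$ and resolve singularities. Some irreducible divisor $X'$ of the resulting manifold dominates $X$. Near a general point of $X'$, choose analytic coordinates with $X'=\{z=0\}$ and $\tau=z^a$, where $a\ge1$. The pullback of $\vartheta$ is holomorphic and satisfies $\vartheta\wedge dz=0$, so it restricts to zero on $X'$. The map $X'\to X$ is generically a submersion. Hence $\vartheta$ vanishes on the smooth locus of $X$.

The last assertion follows because $\Lambda_0=\lim_{\tau\to0}\tau\Lambda$. ∎

### B. Proof of Proposition 3.4

Let $L$ be a symmetric operator on $M$ and let $B\in M$. The critical points of $\frac12\langle G,LG\rangle+\langle B,G\rangle$ on $\Gamma$ are the points of $\Lambda$ with $U=LG+B$. Repeat the proof of Lemma 3.3(i) with $G\otimes G$ in place of $GG^\top$. It shows that for generic $L$, the condition $(G,LG)\in\Lambda_0$ forces $G=0$. So the intersection has no points at infinity. For generic $B$ it is transverse, and therefore has $\deg\Lambda$ points.

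We now use two published results.

- A generic linear function on a smooth closed affine variety $X$ of dimension $m$ has $(-1)^m(\chi(X)-\chi(X'))$ critical points, where $X'$ is a generic affine hyperplane section [STV05].
- Let $\Gamma$ be embedded by a faithful representation with weight polytope $\Pi$. Then [Kir07, Theorem 1.2 and the formula following it]
$$\chi(X')=(-1)^{m-1}\sum_{i=0}^{m-r}(-1)^i(m-i)!\int_{\Pi\cap\mathcal D}\psi_i\,dx,$$
where $\psi_i$ is the part of degree $m-r-i$ of $\big(\prod_{\alpha>0}(1+\partial_\alpha)\varpi\big)^2$.

Quadratic polynomials correspond to the representation $\mathbb C^d\oplus(\mathbb C^d)^{\otimes2}$, for which $\Pi=\{\|x\|_1\le2\}$. We have $\chi(\Gamma)=0$. By homogeneity,

$$(m-i)!\int_{\Pi\cap\mathcal D}\psi_i\,dx=\int_{\mathcal D}e^{-\|x\|_1/2}\psi_i\,dx .$$

Since $\sum_i(-1)^i\psi_i=\big(\prod_{\alpha>0}(1-\partial_\alpha)\varpi\big)^2$, the formula follows. The listed values are elementary integrals. For example, $\gamma_3=\int_0^\infty e^{-x/2}(2x-2)^2dx=40$. ∎

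### C. Proof of Lemma 5.2

Choose linear coordinates $x_1,\dots,x_{d^2}$ for $G$ that are eigenvectors of $T$, with characters $\chi_a$. Let $x_a^*$ be the dual coordinates for $U$. They have characters $\overline{\chi_a}$, and

$$\vartheta=\sum_ax_a^*\,dx_a,\qquad\det(1-qk)^d=\prod_a(1-q\chi_a).$$

We degenerate the prime ideal of $\widehat\Lambda$ in stages. First take the terms of lowest degree in $s$. The resulting ideal defines $\Lambda_0\times\mathbb C$.

Next, for $a=1,\dots,d^2$ in turn, take the initial ideal for the grading $\deg_{x_a}-\deg_{x_a^*}$. Its variety is $\Lambda_a\times\mathbb C$, where $\Lambda_a$ is the limit of $\Lambda_{a-1}$ under a group that scales $x_a$ and $x_a^*$ inversely. By Lemma 3.2, $\Lambda_a$ is isotropic. It is also stable under that group. Evaluating $\vartheta$ on the generating vector field shows that $x_ax_a^*=0$ on $\Lambda_a$. So a power of this monomial lies in the current ideal and in all later ones.

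Finally, refine to a term order. We obtain a monomial initial ideal $J$ of the original prime ideal, and $\sqrt J$ contains every $x_ax_a^*$.

Call a set of variables a *face* if its product is not in $\sqrt J$, and call the maximal faces *facets*. We use the theorem of Kalkbrener and Sturmfels [KS95] on initial ideals of primes. It says that every facet has $\dim\widehat\Lambda=d^2+1$ elements, and that any two facets are joined by a chain of facets in which each step exchanges one element. A face contains at most one of $x_a$ and $x_a^*$. So each facet consists of $s$ and exactly one variable from each pair.

The quotient by $J$ has the same graded $T$-character as $\mathbb C[\widehat\Lambda]$. It has a finite filtration whose factors are shifted polynomial rings on faces. Each facet $\sigma$ occurs $\mu_\sigma\ge1$ times, and $\sum_\sigma\mu_\sigma=\gamma_d$. Up to a character and a nonnegative power of $q$, a face $\sigma$ contributes to (4.1) the term

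$$(1-q)^{\mathbf 1[s\notin\sigma]}\prod_{a:\ x_a,x_a^*\notin\sigma}(1-q\chi_a)\prod_{a:\ x_a^*\in\sigma}\frac{1-q\chi_a}{1-q\overline{\chi_a}} .$$

The last product has modulus one on $T$, which proves boundedness. In the scaling limit only the facets survive, and

$$\Phi(y)=\sum_\sigma\mu_\sigma\,\omega^{c(\sigma)},\qquad\omega_j=\frac{1-iy_j}{1+iy_j},\qquad c(\sigma)\in\mathbb Z^r .$$

Since $\Phi$ is real, it equals $\sum_\sigma\mu_\sigma\cos\big(2\sum_jc_j(\sigma)\arctan y_j\big)$. This gives $0\le\gamma_d-\Phi(y)\lesssim\|y\|^2$.

Suppose that $\Phi$ is not constant. Then two consecutive facets in some chain have different exponents. They differ by one exchange $x_a\leftrightarrow x_a^*$, so their monomials differ by a factor $\omega_j^{\pm1}$ for some $j$. Therefore

$$|\Phi(y)|\le\gamma_d-2+|1+\omega_j|=\gamma_d-2+2(1+y_j^2)^{-1/2}.$$

By permutation symmetry, this holds for every $j$, which proves (5.1). ∎

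## References

[BB82] J. Baillieul and C. I. Byrnes. Geometric critical point analysis of lossless power system models. *IEEE Trans. Circuits Syst.* 29, 1982.

[BBB+17] M. Brandt, J. Bruce, T. Brysiewicz, R. Krone and E. Robeva. The degree of SO(n). arXiv:1701.03200.

[BD15] J. A. Baaijens and J. Draisma. Euclidean distance degrees of real algebraic groups. *Linear Algebra Appl.* 467, 2015.

[BH98] W. Bruns and J. Herzog. *Cohen–Macaulay Rings*, revised edition. Cambridge University Press, 1998.

[BSAB14] N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference* 3, 2014.

[CDM17] T. Chen, R. Davis and D. Mehta. Counting equilibria of the Kuramoto model using birationally invariant intersection index. arXiv:1708.09246.

[DHO+16] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* 16, 2016.

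[Eis80] D. Eisenbud. Homological algebra on a complete intersection, with an application to group representations. *Trans. Amer. Math. Soc.* 260, 1980.

[FH25] H. Friedman and S. Hoşten. Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective. arXiv:2505.15969.

[Kir07] V. Kiritchenko. On intersection indices of subvarieties in reductive groups. *Mosc. Math. J.* 7, 2007. Numbering as in arXiv:math/0605695.

[Kou76] A. G. Kouchnirenko. Polyèdres de Newton et nombres de Milnor. *Invent. Math.* 32, 1976.

[KS95] M. Kalkbrener and B. Sturmfels. Initial complexes of prime ideals. *Adv. Math.* 116, 1995.

[Lin20] S. Ling. Solving orthogonal group synchronization via convex and low-rank optimization: tightness and landscape analysis. arXiv:2006.00902.

[Lin26] S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

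[LT88] Lê Dũng Tráng and B. Teissier. Limites d'espaces tangents en géométrie analytique. *Comment. Math. Helv.* 63, 1988.

[MB23] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[NR04] K. Nelsen and A. Ram. Kostka–Foulkes polynomials and Macdonald spherical functions. arXiv:math/0401298.

[STV05] J. Seade, M. Tibăr and A. Verjovsky. Global Euler obstruction and polar invariants. *Math. Ann.* 333, 2005.

[ZB18] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28, 2018.

[ZLS23] L. Zhu, C. Li and A. M.-C. So. Rotation group synchronization via quotient manifold. arXiv:2306.12730.
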